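\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Universality of Distance Covariance Matrices of Real Features,\\ and What They Reveal About Causal Graphs}
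\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the space of matrices of pairwise distance covariances between real-valued features, which underlies the dependence contribution kernel for causal clustering.
Our main result is that this space is universal: the projections of its bounded rational affine sections are exactly the effectively closed sets, that is, the sets whose complements can be enumerated by an algorithm.
In particular the space is neither convex nor semialgebraic, and membership in it is undecidable for a fixed number of features, although the distance to it is computable.
We also determine what the space records about causal structure.
Two causal graphs, with or without latent variables, occupy the same closed region if and only if the same sets of features have a common ancestor.
Comparing regions is thus easy, but locating a matrix in one is impossible in general: for one fixed directed acyclic graph, no algorithm decides whether a given distance covariance matrix refutes the graph, even when the matrix is known to be that of some population.
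\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods of causal discovery begin by measuring the dependence between each pair of features.
The distance covariance \citep{szekely2007} is attractive for this purpose because it vanishes only under independence.
\citet{markham2022} collect its pairwise values in a \textit{distance covariance matrix}, split that matrix into contributions from individual samples, and obtain a kernel for clustering heterogeneous populations.
Before standardization and the subtraction of critical values, the mean of their feature map over a data set is proportional to this matrix.
Their aim is to work with matrices in place of causal graphs, and they point to algebraic statistics as a field with which this approach should connect.

The correspondence that they establish with graphs uses only the signs of the thresholded entries.
It leaves two basic questions about the matrices themselves.
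Which matrices can arise at all?
And which can arise from a given causal graph?
For the product-moment covariance, the first answer is the positive semidefinite cone, and for linear models the second is a system of polynomial equations and inequalities.
One would like nonlinear counterparts of both.

Our main contribution is to show that the constraints on distance covariance matrices are exactly as complicated as computability allows.
We call the closure of the set of all sample distance covariance matrices of $m$ real features the \textit{kernel space}.
Every effectively closed subset of a cube is the one-to-one projection of an affine section of some kernel space, and no other subset is the projection of a bounded rational section (Theorem~\ref{thm:univ}).
Every such set also occurs as the set of parameters at which a polynomial family of attainable matrices agrees with a causal graph (Theorem~\ref{thm:causal}).
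Two positive results accompany these.
Every point of the kernel space is a population matrix plus a completely positive matrix, and the distance to the kernel space is computable (Theorem~\ref{thm:limits}).
Inclusion between the regions of two causal graphs has a simple graphical criterion (Theorem~\ref{thm:graphs}).

After reviewing related work, we develop the theory in Section~\ref{sec:theory}.
We treat limits of matrices in Section~\ref{sec:limits} and regions of graphs in Section~\ref{sec:graphs}.
Section~\ref{sec:rigid} shows how finitely many distance covariances can determine entire distributions, and Section~\ref{sec:univ} uses this to prove universality.
Section~\ref{sec:app} draws consequences for model checking, and Section~\ref{sec:disc} discusses limitations.

\subsection{Related Work}

Asking which matrices a dependence measure can produce is known as the compatibility problem.
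It has been studied for Spearman's rho \citep{devroye2015,wang2019,wang2026}, related measures of concordance \citep{hofert2019}, Kendall's tau \citep{mcneil2022} and tail dependence \citep{embrechts2016}.
In those problems the marginal laws can be fixed in advance, and the attainable set is convex.
For distance covariance the marginals are unknown, the entries are quartic in the distribution, and vanishingly rare outliers can change the matrix by a fixed amount.
Most of our work goes into these three difficulties.

On the causal side, \citet{textor2015} and \citet{deligeorgaki2023} describe what pairwise marginal independence says about a directed acyclic graph (DAG).
That sufficiently strong dependence certifies a common ancestor of many variables was shown for entropies by \citet{steudel2015} and for covariances by \citet{kela2020}.
One direction of Theorem~\ref{thm:graphs} is the same phenomenon, which we derive from the variance drop inequality of \citet{madiman2007}.
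The other direction shows that nothing else about the graph affects its closed region.

Theorem~\ref{thm:univ} is in the tradition of the universality theorem of \citet{mnev1988} for semialgebraic sets; effectively closed sets play a similar role in symbolic dynamics \citep{hochman2009}.
The closest undecidability results that we know concern quantum correlations of fixed size \citep{fu2021} and conditional independence implication \citep{li2023,kuhne2022}.
We use none of these theorems, but we borrow several ideas.
Forcing a model through a few of its statistics is the idea of self-testing \citep{mayers2004}, which \citet{fu2021} combine with counter machines.
The first half of Lemma~\ref{lem:frame} is an argument in the style of \citet{kochen1967}.
Hiding a linear program in a three-way table with given two-way margins is due, for finite programs, to \citet{deloera2006}.

\section{Theory}\label{sec:theory}

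\subsection{Distance Covariance Matrices and Their Limits}\label{sec:limits}

For a real random variable $X$ on $\Omega$, we regard $X$ and an independent copy $X'$ as functions on $\Omega\times\Omega$.
Inner products and norms are those of $L^2$, and $(f\otimes g)(\omega,\omega')=f(\omega)g(\omega')$.
\textit{Double centering} is the orthogonal projection $f\mapsto f-\E[f\mid\omega]-\E[f\mid\omega']+\E f$.

\begin{defn}
Put $d_X=|X-X'|$ and $b_X=|X|+|X'|-d_X$.
Call $X$ \textit{admissible} if $b_X\in L^2$, and then let $k_X$ be the double centering of $b_X$.
For a vector $\bX=(X_1,\dots,X_m)$ of admissible variables, the \textit{distance covariance matrix} is
\[\Delta(\bX)_{jl}=\ip{k_{X_j}}{k_{X_l}}.\]
Let $\K_m$ be the set of these matrices. Its closure $\Kb_m$ is the \textit{kernel space}.
\end{defn}

The function $b_X$ equals $2\min(|X|,|X'|)$ when $X$ and $X'$ have the same sign, and is zero otherwise.
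Thus integrable variables are admissible.
For them $k_X$ is the double centering of $-d_X$, and $\Delta_{jl}$ is the usual squared distance covariance.
Shifting $X$ or changing its sign does not affect $k_X$.
Write $X^T$ for $X$ clipped to $[-T,T]$, so that $b_{X^T}=\min(b_X,2T)$ and $\Delta(\bX^T)\to\Delta(\bX)$.
The sample matrix of \citet[Definition~1]{markham2022} is $\Delta$ of an empirical distribution.
Clipping and rounding show that such matrices are dense in $\Kb_m$.

With $E_t=\{X>t\}$ for $t>0$ and $E_t=\{X<t\}$ for $t<0$, we have $b_X=2\int\one_{E_t}\otimes\one_{E_t}\,dt$.
This gives the familiar formulas
\begin{equation}\label{eq:hoeff}
\ip{k_X}{k_Y}=4\iint\cov(\one_{X>s},\one_{Y>t})^2\,ds\,dt,\qquad
\ip{k_X}{h\otimes h}=2\int\cov(\one_{X>t},h)^2\,dt .
\end{equation}
So $\Delta(\bX)$ is positive semidefinite, its entries are nonnegative, and an entry vanishes exactly when the two features are independent.

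Let $\CP_m$ be the cone of \textit{completely positive} matrices, the finite sums $\sum\tau\tau^\top$ over vectors $\tau\ge0$.
It is closed, and it contains the Gram matrix of any $m$ nonnegative functions.
It turns out to describe exactly the effect of outliers.

\begin{lemma}\label{lem:tail}
Suppose each $X_j$ has median $0$ and $\Delta(\bX)_{jj}\le1$.
Then $\norm{b_{X_j}}\le2$ and $\Pr(|X_j|>t)\le2/t$.
Moreover, for each integer $N\ge2$ there is a $T\in\{N^{2^i}:0\le i<N\}$ such that $\Delta(\bX)-\Delta(\bX^T)$ is entrywise within $100\sqrt{m/N}$ of a matrix in $\CP_m$.
\end{lemma}

\begin{proof}
For $s,t$ of opposite signs, $E_s$ and $E_t$ are disjoint.
For equal signs they are nested and have probability at most $1/2$, so $\Pr(E_s\cap E_t)\le2\cov(\one_{E_s},\one_{E_t})$.
Hence $\norm{b_{X_j}}^2=4\iint\Pr(E_s\cap E_t)^2\,ds\,dt\le4$.
Since $b_{X_j}\ge2|t|$ on $E_t\times E_t$, the tail bound follows.

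As $T$ runs through the $N$ listed values, the functions $b_{X_j^{T^2}}-b_{X_j^T}$ are nonnegative with sum at most $b_{X_j}$.
Their squared norms, summed over $T$ and $j$, are therefore at most $4m$.
Choose $T$ for which all $m$ of them have norm at most $2\sqrt{m/N}$.
The remainder $r_j=b_{X_j}-b_{X_j^{T^2}}$ is nonnegative, has norm at most $2$, and is supported on $E\times E$ for an event with $\Pr(E)\le2/T^2$.
By Cauchy--Schwarz, $\E r_j\le4/T^2$ and $\norm{\E[r_j\mid\omega]}\le2\sqrt2/T$.
Consequently
\[\norm{k_{X_j}-k_{X_j^T}-r_j}\le10\sqrt{m/N},\qquad |\ip{k_{X_j^T}}{r_l}|\le4T\,\E r_l\le16/T .\]
As $\norm{k_{X_j}}\le1$ and $\norm{k_{X_j^T}+r_j}\le4$, the Gram matrix of the $r_j$ is the required matrix.
\end{proof}

\begin{theorem}\label{thm:limits}
We have $\Kb_m=\K_m+\CP_m$.
More precisely, if $\Delta(\bX_n)\to\Delta$, then after shifts a subsequence of $\bX_n$ converges in law to an admissible $\bX$ with $\Delta-\Delta(\bX)\in\CP_m$.
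The distance from a rational matrix to $\Kb_m$ can be computed to any accuracy.
\end{theorem}

\begin{proof}
Shift and rescale so that Lemma~\ref{lem:tail} applies to all $\bX_n$.
The sequence is tight, so a subsequence converges in law to some $\bX$.
For fixed $T$ we have $\Delta(\bX_n^T)\to\Delta(\bX^T)$ and $\norm{b_{X_j^T}}\le2$, so $\bX$ is admissible by monotone convergence.
For each $N$, one value $T\ge N$ serves in the lemma for infinitely many $n$.
Thus $\Delta-\Delta(\bX^T)$ is within $100\sqrt{m/N}$ of $\CP_m$, and letting $N\to\infty$ gives $\Delta-\Delta(\bX)\in\CP_m$.

Conversely, consider $\Delta(\bX)+\sum_{s=1}^r\tau_s\tau_s^\top$. By clipping we may assume that $\bX$ is bounded.
Take disjoint events $A_s$, independent of $\bX$, with $\Pr(A_s)=\eta^s$, and put $\bX_\eta=\bX+\sum_s\tau_s\one_{A_s}/(2\eta^s)$.
As $\eta\to0$,
\[b_{X_{\eta,j}}-b_{X_j}-\sum_s\tau_{s,j}\,\eta^{-s}\one_{A_s\times A_s}\longrightarrow0\quad\text{in }L^2 .\]
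Indeed, this difference is $O(\eta^{-\min(s,t)})$ on $A_s\times A_t$ for $s\ne t$, and elsewhere it is bounded and supported on a set of vanishing measure.
The functions $\eta^{-s}\one_{A_s\times A_s}$ are orthonormal. In the limit they are unchanged by double centering and orthogonal to the bounded functions $k_{X_j}$.
So $\Delta(\bX_\eta)$ tends to the given matrix.

Finally, a point of $\Kb_m$ nearest to a matrix $A$ has norm at most twice that of $A$.
Given $\varepsilon$, Lemma~\ref{lem:tail} yields a computable $T$ such that all points of $\Kb_m$ in this range lie within $\varepsilon$ of
\[\{\Delta(\bX)+\Gamma:\ |X_j|\le T,\ \Gamma\in\CP_m,\ \operatorname{tr}\Gamma\le T\}\subseteq\Kb_m .\]
This set has a computable finite $\varepsilon$-net: round the values and probabilities of $\bX$, and round the at most $m^2$ vectors that $\Gamma$ requires by Carath\'eodory's theorem.
\end{proof}

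\subsection{Regions of Causal Graphs}\label{sec:graphs}

\begin{defn}
Let $G$ be a DAG whose vertices include $1,\dots,m$, any others being latent.
A vector is \textit{generated by} $G$ if each vertex is a real Borel function of its parents and its own independent noise.
Let $\K(G)$ be the set of matrices $\Delta(\bX)$ of admissible vectors generated by $G$, and call its closure $\Kb(G)$ the \textit{region} of $G$.
Let $\CA(G)$ be the family of subsets of $\{1,\dots,m\}$ that have a common ancestor, each vertex counting as its own ancestor.
\end{defn}

\citet{markham2022} call graphs \textit{unconditionally equivalent} if the same pairs of vertices are connected given the empty set. For DAGs, this means that the same pairs have a common ancestor.

\begin{theorem}\label{thm:graphs}
$\Kb(G)\subseteq\Kb(G')$ if and only if $\CA(G)\subseteq\CA(G')$.
In particular, two DAGs without latent vertices have the same region if and only if they are unconditionally equivalent.
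\end{theorem}

\begin{proof}
Suppose $A\in\CA(G)\setminus\CA(G')$.
Under $G'$, each $k_{X_j}$ is a centered function of the independent noise pairs $(\varepsilon_u,\varepsilon_u')$ of the ancestors $u$ of $j$.
In the orthogonal Hoeffding decomposition, the component indexed by any nonempty set of vertices vanishes for at least one $j\in A$.
Applying Cauchy--Schwarz to each component gives
\[\sum_{j,l\in A}\Delta_{jl}\le(|A|-1)\sum_{j\in A}\Delta_{jj}\qquad\text{on }\Kb(G').\]
Under $G$ one can copy a fair bit to all of $A$, which violates this inequality.

Now suppose $\CA(G)\subseteq\CA(G')$, and let $G$ generate $\bX$.
Assign the noise of each vertex of $G$ to a common ancestor in $G'$ of that vertex's observed descendants.
For a vertex $u$ of $G'$, let $e_u$ be the tuple of noises assigned to its ancestors. Then $X_j$ is a function of $e_j$.
Let $u$ output $\eta\lfloor X_u/\eta\rfloor+\eta\,\psi_u(e_u)$, where $\psi_u$ is a Borel injection into $[0,1)$ and the first term is omitted for latent $u$.
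Each output determines its tuple, so the outputs are generated by $G'$.
The observed ones are within $\eta$ of the $X_j$, and their matrix tends to $\Delta(\bX)$ as $\eta\to0$.

Without latent vertices, the maximal members of $\CA(G)$ are the descendant sets of the sources.
The set of vertices that share an ancestor with $j$ is the union of those descendant sets that contain $j$.
The descendant sets of sources are thus the inclusion-minimal sets of this form \citep[compare][]{textor2015}, and the pairs in $\CA(G)$ determine $\CA(G)$.
\end{proof}

\subsection{From Pairwise Dependence to Distributions}\label{sec:rigid}

We next build matrices that are well defined whether or not any population attains them.

\begin{defn}\label{def:local}
Fix consistent laws for the three pairs among discrete \textit{base variables} $Y_1,Y_2,Y_3$; a joint law need not exist.
Let $U$ be an independent source of auxiliary randomness. A \textit{fresh} variable is a new independent coordinate of $U$.
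A variable is \textit{local} to $Y_i$ if it is a function of $(Y_i,U)$.
A finite list of bounded local variables, called \textit{features}, has a \textit{formal matrix} $\Delta$, each entry being computed from the law of the pair concerned.
A \textit{realization} of $\Delta$ is an admissible vector $\wt\bX$ together with vectors $\tau\ge0$, called \textit{tail vectors}, such that $\Delta=\Delta(\wt\bX)+\sum\tau\tau^\top$.
\end{defn}

If the base variables have a joint law, then $\Delta\in\K_m$.
If $\Delta\in\Kb_m$, then it has a realization by Theorem~\ref{thm:limits}.
Our goal is to choose features so that every realization yields a joint law.
We write $\wt V$ and $\tau(V)$ for the coordinates that correspond to a feature $V$, and we take the support of $\wt\bX$ as its sample space.

\begin{lemma}\label{lem:basic}
The following hold in every realization.
\begin{enumerate}
\item[(a)] If features $V,V'$ are independent, then so are $\wt V,\wt V'$, and $\tau(V)\tau(V')=0$ for every tail vector.
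\item[(b)] If $\sum_jc_jd_{V_j}=0$ for features local to one base variable, then $\sum_jc_j\tau(V_j)=0$, and $\sum_jc_jd_{\wt V_j}=0$ at every pair of support points.
\item[(c)] If the identity in (b) has the form $d_V=\sum_jd_{V_j}$, then each $\wt V_j$ is a monotone function of $\wt V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\Delta(\wt\bX)$ and the matrices $\tau\tau^\top$ are positive semidefinite with nonnegative entries.
They therefore inherit the zero entries of $\Delta$ and every equation $c^\top\Delta c=0$.
This gives (a), the first claim of (b), and $\sum_jc_jk_{\wt V_j}=0$.
Hence $H=\sum_jc_jd_{\wt V_j}$ is almost surely of the form $f(x)+f(x')$.
The identity $H(x,y)+H(x',y')=H(x,y')+H(x',y)$ then holds almost surely, and by continuity on the whole support.
Taking $y=x$ and $y'=x'$ gives $H=0$.
In (c), each $\wt V_j$ is a function of $\wt V$.
For three points ordered by $\wt V$, the triangle inequality is tight for $\wt V$, hence for each $\wt V_j$.
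So $\wt V_j$ is monotone on every triple, and therefore monotone.
\end{proof}

The next construction removes the effect of outliers and forces a feature to be binary.
Let $P$ be a local indicator with mean in $\{\frac16,\frac13,\frac12,\frac56\}$.
Using fresh randomness, refine $P$ to a variable $F$, uniform on $\{1,\dots,48\}$, of which $P$ is a function.
The \textit{frame} of $P$ consists of all features $f(F)$ with $f\colon\{1,\dots,48\}\to\{-3,\dots,3\}$.

\begin{lemma}\label{lem:frame}
If the features include a frame of $P$, then in every realization $\tau(P)=0$ for all tail vectors, and $\wt P$ takes exactly two values.
\end{lemma}

\begin{proof}
Fix a tail vector, and write $\tau(A)$ for its coordinate at $\one_{F\in A}$.
By Lemma~\ref{lem:basic}(b), $\tau(A)$ is a linear function of $d_{\one_{F\in A}}$.
So $\tau(A)=\sum_{i\in A,\,l\notin A}\gamma_{il}$ for some real symmetric array $\gamma$ with zero diagonal.

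Suppose $\tau(A)>0$ for some $A$ of size $24$.
Pair the elements of $A$ with those of its complement, and let $s\in\{\pm1\}^{24}$ select one element of each pair to form a set $A_s$.
Then $s\mapsto\tau(A_s)$ is a nonzero polynomial function of degree at most two, so it is nonzero on at least a quarter of the cube.
On the other hand, the events $F\in A_s$ and $F\in A_{s'}$ are independent when $s\perp s'$.
Take eight pairwise orthogonal $h_1,\dots,h_8\in\{\pm1\}^{24}$, by repeating each row of a Hadamard matrix of order eight three times.
By Lemma~\ref{lem:basic}(a), for each $s$ the polynomial is nonzero at no more than one of the entrywise products $s\odot h_i$.
It is thus nonzero on at most an eighth of the cube, a contradiction.
The average of $\tau(A)$ over the sets of any size from $1$ to $47$ is a positive multiple of $\sum\gamma_{il}$.
It vanishes for size $24$, hence for all sizes. Since $\tau\ge0$, every $\tau(A)$ is zero.

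Let $Q$ be an indicator in the frame that bisects both level sets of $P$.
By what we have shown, $\wt P$ and $\wt Q$ are nonconstant, and they are independent.
Put $V_\pm=P\pm Q$.
Checking the four values of $(P,Q)$ gives the following identities within the frame:
\[d_{V_\pm+P}=d_{V_\pm}+d_P,\qquad d_{V_\pm\pm Q}=d_{V_\pm}+d_Q,\qquad d_{V_+}+d_{V_-}=d_P+d_Q+d_{|P-Q|}.\]
Suppose $\wt P$ takes three or more values.
Split its range into three intervals of positive probability, and that of $\wt Q$ into two.
By independence, each of the six boxes contains a support point $x_{ab}$, where $\wt P$ increases with $a\in\{1,2,3\}$ and $\wt Q$ with $b\in\{1,2\}$.
By Lemma~\ref{lem:basic}(c), $\wt V_+$ and $\wt P$ are monotone functions of a common variable, as are $\wt V_+$ and $\wt Q$.
After reversing the order of $a$ or $b$ if necessary,
\[\wt V_+(x_{21})\le\wt V_+(x_{22})\le\wt V_+(x_{31})\le\wt V_+(x_{12})\le\wt V_+(x_{21}).\]
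So $\wt V_+$ agrees at $x_{21}$ and $x_{22}$, and likewise $\wt V_-$.
The third identity forces $\wt Q(x_{21})=\wt Q(x_{22})$, which is false.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $I_0,I_1,I_2$ indicate a partition into three events of probability $1/3$, local to one base variable.
Suppose the features include frames of the $I_i$ and the differences $I_i-I_l$.
Then in every realization, up to signs and shifts, the $\wt I_i$ indicate a partition into events $M_0,M_1,M_2$ of probability $1/3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:frame}, the $\wt I_i$ are two-valued and have the same distance covariance matrix as the $I_i$.
For two-valued variables, \eqref{eq:hoeff} reads $\ip{k_X}{k_Y}=4\cov(X,Y)^2$, so all three squared correlations equal $1/4$.
Since $d_{I_i-I_l}=d_{I_i}+d_{I_l}$, some level set of $\wt I_i$ is disjoint from some level set of $\wt I_l$. Fix such a choice for each pair.
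If one variable used different level sets against the other two, we would obtain three nested level sets.
Correlations of nested events multiply, which would give $1/2=1/4$.
So we have three disjoint events.
The squared correlation of disjoint events is the product of their odds.
All three odds are therefore $1/2$, and all three probabilities are $1/3$.
The diagonal entries show that the two values of each $\wt I_i$ differ by $1$.
\end{proof}

These two lemmas already exhibit a curved section of the kernel space.

\begin{prop}\label{prop:parabola}
For some $m$ there is a rational affine map $D$ from $\mathbb R^2$ to the symmetric $m\times m$ matrices such that $D(z,z^2)\in\K_m$ for $|z|\le2$, while $D(z,z')\in\Kb_m$ implies $z'=z^2$.
\end{prop}

\begin{proof}
For $|z|\le2$, take as base variables a partition as in Lemma~\ref{lem:cells} and a fair bit $P$ with $(\cov(P,I_i))_i=(1,z,-1-z)/18$; the third base variable is constant.
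Use the features of Lemma~\ref{lem:cells} and a frame of $P$.
By \eqref{eq:hoeff}, their matrix has the form $D_0+zD_1+z^2D_2$ with rational $D_i$.
Put $D(z,z')=D_0+zD_1+z'D_2$.
The two diagonal blocks do not depend on $(z,z')$, so Lemmas~\ref{lem:frame} and~\ref{lem:cells} apply to any realization of $D(z,z')$.
The numbers $a_i=18\cov(\wt P,\one_{M_i})$ then sum to zero and satisfy $a_0^2=1$, $a_1^2=z'$ and $a_2^2=1+2z+z'$.
Hence $a_0a_1=z$ and $z'=z^2$.
\end{proof}

We now use one cell of the partition to carry arbitrary variables, and the other two as reference points from which to measure them.

\begin{lemma}\label{lem:moments}
Let $\W$ be a finite list of $[0,1]$-valued local variables, some of which are declared to be indicators.
There is a list of features for which every realization yields jointly distributed $[0,1]$-valued variables $\wh W$, $W\in\W$, with the following properties.
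\begin{enumerate}
\item[(a)] $\E\wh W=\E W$, and the matrix $\big(\cov(W,W')-\cov(\wh W,\wh W')\big)_{W,W'\in\W}$ is positive semidefinite.
\item[(b)] For each declared indicator $\one_A$, the variable $\wh{\one_A}$ is the indicator of an event $\wh A$.
\item[(c)] Let $A,A'$ be disjoint events of positive probability, local to one base variable, with $A$, $A'$ and $A\cup A'$ declared. If $\law(W\mid A)=\law(W\mid A')$, then $\law(\wh W\mid\wh A)=\law(\wh W\mid\wh A')$.
\end{enumerate}
\end{lemma}

We will use two consequences of (a).
Almost sure affine identities among the $W$ pass to the $\wh W$.
Also, if $\wh W$ has the same variance as $W$, then $\E[\wh W\wh W']=\E[WW']$ for all $W'$; this applies in particular when $W$ and $\wh W$ are both indicators.

\begin{proof}
For each declared $\one_A$, add to $\W$ a fresh fair bit $J$, the fair bit $J'=J\oplus\one_A$, and the product $JJ'$.
Take a fresh partition $I_0,I_1,I_2$ with the features of Lemma~\ref{lem:cells}.
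For each $W\in\W$, include the four features
\[W^{ab}=WI_0+aI_1+bI_2,\qquad a,b\in\{0,1\},\]
and the six sums
\[W^{00}+I_0-I_i,\quad -W^{11}+I_0-I_i\quad(i=1,2),\qquad W^{01}-I_1+I_2,\quad -W^{10}-I_1+I_2 .\]
For each added fair bit $W$, also include frames of $W^{00}$ and $W^{11}$, whose means are $1/6$ and $5/6$.

\textit{Defining $\wh W$.}
In each of the six sums the three terms are comonotone, so their distances add and Lemma~\ref{lem:basic}(c) applies.
The first two sums show that $\wt W^{00}$ is monotone along both of the orders $M_1,M_2,M_0$ and $M_2,M_1,M_0$.
Whether or not the two directions agree, it is constant on $M_1\cup M_2$, and on $M_0$ it stays on one side of this constant.
Let $u(x)$ be its distance from the constant at $x\in M_0$, and define $u'(x)$ from $\wt W^{11}$ in the same way.
The last two sums show that $\wt W^{01}$ and $\wt W^{10}$ are monotone along $M_1,M_0,M_2$.
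So $H=d_{\wt W^{01}}+d_{\wt W^{10}}$ satisfies $H(x_0,x_1)+H(x_0,x_2)=H(x_1,x_2)$ for $x_i\in M_i$.
Inspecting each pair of cells verifies the identity
\[d_{W^{00}}+d_{W^{11}}+d_{I_1}+d_{I_2}=d_{W^{01}}+d_{W^{10}}+d_{I_0}.\]
In the realization it gives $H(x_0,x_1)=H(x_0,x_2)=u(x_0)+u'(x_0)$ and $H(x_1,x_2)=2$.
Hence $u+u'=1$.
Define $\wh W=u$ on $M_0$, under the conditional probability.
Up to signs and shifts, $\wt W^{00}=\wh W\one_{M_0}$ and $\wt W^{11}=\wh W\one_{M_0}+1-\one_{M_0}$.

\textit{Proof of (a).}
Put $g_W=k_{W^{00}}-k_{W^{11}}+k_{I_0}$, $e=I_0-\frac13$ and $w=(W-\E W)I_0$.
Double centering the identity $d_{W^{00}}-d_{W^{11}}+d_{I_0}=2(WI_0)\otimes(1-I_0)+2(1-I_0)\otimes(WI_0)$ gives
\[g_W=2(w\otimes e+e\otimes w)+4(\E W)\,e\otimes e .\]
Since $w\perp e$, $\norm{e}^2=2/9$ and $k_{I_0}=2e\otimes e$,
\[\ip{g_W}{k_{I_0}}=\tfrac{32}{81}\E W,\qquad \ip{g_W}{g_{W'}}=\tfrac{16}{27}\cov(W,W')+\tfrac{64}{81}\E W\,\E W'.\]
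The same formulas hold in the realization for the $\wh W$.
As $\tau(I_0)=0$, the means agree, and
\[\cov(W,W')-\cov(\wh W,\wh W')=\tfrac{27}{16}\sum_\tau\big(\tau(W^{00})-\tau(W^{11})\big)\big(\tau(W'^{00})-\tau(W'^{11})\big).\]

\textit{Proof of (b).}
By Lemma~\ref{lem:frame} and the last display, $\wh J$ and $\wh J'$ have variance $1/4$, so they are indicators.
For $V=JJ'$ we then get $\E[\wh V(1-\wh J)]=\E[\wh V(1-\wh J')]=0$ and $\E\wh V=\E[\wh J\wh J']$, whence $\wh V=\wh J\wh J'$.
The affine identity $\one_A=J+J'-2V$ gives $\wh{\one_A}=\wh J\oplus\wh J'$.

\textit{Proof of (c).}
By (a) and (b), the feature $(\one_A)^{00}$ and its counterpart have the same distance variance, so all tail vectors vanish at this feature.
The same holds for $A'$ and $A\cup A'$.
By an affine identity, $\wh{A\cup A'}$ is the disjoint union of $\wh A$ and $\wh A'$.
Let $h=3I_0\big(\one_A/\Pr(A)-\one_{A'}/\Pr(A')\big)$.
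By polarization, $h\otimes h$ is a linear combination of the functions $k$ of these three features, with coefficients that depend only on $\Pr(A)$ and $\Pr(A')$.
Therefore
\[\ip{k_{W^{00}}}{h\otimes h}=2\int\big(\Pr(W>t\mid A)-\Pr(W>t\mid A')\big)^2dt\]
has the same value in the realization, namely zero.
\end{proof}

Call a true statement about local variables \textit{certifiable} if, after adding finitely many variables to $\W$, properties (a)--(c) imply the same statement about the $\wh W$.
Statements conditional on a null event $A$ are regarded as vacuous; $\wh A$ is then null too.
Call a law on $[0,1]$ \textit{standard} if it is obtained from the point mass at $0$ by finitely many of the following operations: taking a finite mixture, $V\mapsto V/2$, $V\mapsto(1+V)/2$, and $V\mapsto2^{-g}V$ with $g$ an independent geometric variable on $\{0,1,\dots\}$.

\begin{lemma}\label{lem:cert}
True statements of the following forms are certifiable:
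\begin{enumerate}
\item[(i)] $V=W\one_A$, where $W$ and $A$ are local to the same base variable;
\item[(ii)] $\law(W\mid A)=\law(W')$, where $W'$ is a function of $U$;
\item[(iii)] $\law(W\mid A)=\mu$, where $\mu$ is standard.
\end{enumerate}
In (ii) and (iii), $W$ and $A$ may be local to different base variables.
\end{lemma}

\begin{proof}
For (i), add $V'=W-V$. The relations $W=V+V'$ and $\E[V(1-\one_A)]=\E[V'\one_A]=0$ are preserved.
It follows that Boolean relations among events local to one base variable are certifiable.

For (ii), take a fresh fair bit $J$, and certify $V=JW+(1-J)W'$ by (i). Then
\begin{align*}
\law(W\mid A)&=\law(W\mid A,J=1)=\law(V\mid A,J=1)\\
&=\law(V\mid J=0)=\law(W'\mid J=0)=\law(W').
\end{align*}
The second and fourth equalities follow from the formula for $V$.
The other three are certified by (c), applied respectively to the pairs of events $(A\cap\{J=1\},A\cap\{J=0\})$, $(A\cap\{J=1\},\{J=0\})$ and $(\{J=1\},\{J=0\})$.

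For (iii), it suffices by (ii) to find a function $W'$ of $U$ for which $\law(W')=\mu$ is certifiable. We use induction.
The point mass and the two affine operations need only affine identities.
For a mixture, let $W'=V_i$ on the cells $A_i$ of a fresh partition, and certify $\law(W'\mid A_i)=\law(V_i)$.
For $W'=2^{-g}V$, certify $\law(W'\mid g=0)=\law(V)$ and $\law(W'\mid g>0)=\law(W'/2)$.
With $q=\Pr(g=0)$, these give $\law(\wh W')=q\,\law(V)+(1-q)\law(\wh W'/2)$, and iterating shows that this equation has only one solution.
\end{proof}

\subsection{Universality}\label{sec:univ}

\begin{defn}
A set $S\subseteq[0,1]^p$ is \textit{effectively closed} if an algorithm can enumerate open balls, with rational centers in the cube and rational radii, whose union meets the cube in the complement of $S$.
\end{defn}

Fix such a set. We first describe it by linear inequalities.
For $t\in[0,1]^p$, put
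\[\theta(t)=(1,\ |t|^2/p,\ 1-t_1,\dots,1-t_p)\in[0,1]^{p+2}.\]
The point $t$ avoids the ball with center $z$ and radius $r>0$ exactly when
\[|t|^2+2\sum_jz_j(1-t_j)\ge r^2+\sum_jz_j(2-z_j).\]
This has the form $a\cdot\theta(t)\ge1$ with rational $a\ge0$, and it is equivalent to the same inequality for all dyadic vectors $a'\ge a$.
Padding the enumeration with the trivial inequality $\theta_1\ge1$, we obtain a computable sequence $a^0,a^1,\dots$ of nonnegative dyadic vectors such that
\begin{equation}\label{eq:ineq}
t\in S\iff a^i\cdot\theta(t)\ge1\text{ for all }i.
\end{equation}

We encode these inequalities in three pair laws.
Counter machines, whose instructions increment, decrement and test finitely many counters, compute all computable functions \citep{minsky1967}.
Take such a machine that, started in state $q_0$ with $i$ in its first counter and zero in the others, behaves as follows.
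It first transfers $i$ into two other counters and never touches one of them again, so that runs on different inputs share no configuration.
For each $j$, it computes $a^i_j=n2^{-\ell}$ and passes $n$ times through a state \textit{marked} $j$ while counter $c_2$ holds $\ell$.
It then halts.
We may assume that marked states only pass on control, and that every step changes the state.

Add a \textit{reservoir} counter, which is decremented with every increment of another counter and incremented with every decrement.
A configuration is \textit{stuck} if an increment is due and the reservoir is empty.
Give each configuration $v=(q,c)$, reachable or not, the weight $w(v)=2^{-\sum_lc_l}$.
If $v$ is neither stuck nor halting, let $v^+$ be its successor.
The \textit{initial} configurations are $(q_0;i,0,\dots,0,N)$ for $i,N\ge0$, where $N$ is the reservoir.
Their runs are finite, pairwise disjoint and free of repetitions, and $w$ is constant along each.
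For each $i$, the run halts if $N$ is large enough.

Fix $\lambda\in\{0,1\}$ and write $\theta=\theta(t)$.
Adjoin two symbols $\ast$ and $\circ$ to the configurations, and put $\rho(v)=w(v)$, $\rho(\ast)=\sum_{v\text{ initial}}w(v)$ and $\rho(\circ)=0$.
Define a table $\pi$ by
\begin{align*}
&\pi(v,v)=w(v),\qquad \pi(v,v^+)=w(v),\qquad \pi(\ast,v)=w(v)\ \text{ for initial }v,\\
&\pi(v,\ast)=w(v)\ \text{ for stuck }v,\qquad \pi(v,\ast)=\lambda w(v)\ \text{ for halting }v,\\
&\pi(v,\ast)=\theta_j2^{-c_2}w(v),\qquad \pi(v,\circ)=(1-\theta_j)2^{-c_2}w(v)\ \text{ for $v$ marked $j$},\\
&\pi(\circ,\ast)=\rho(\ast)+\sum_{v\text{ marked}}\pi(v,\circ),\qquad \pi(\circ,\circ)=\sum_{v\text{ marked}}\pi(v,\ast),
\end{align*}
with all other entries zero.
Its row and column sums dominate $\rho$ and do not depend on $t$, and its total mass $\kappa$ is a finite rational number.
We give $(Y_1,Y_2)$ the law $\pi/\kappa$, and we let $Y_3$ be a bit with
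\[\Pr(Y_1=v,Y_3=1)=\Pr(Y_2=v,Y_3=1)=\rho(v)/\kappa\]
for every configuration or symbol $v$.
Joint laws of the base variables correspond, through $\sigma(v,v')=\kappa\Pr(Y_1=v,Y_2=v',Y_3=1)$, to tables $0\le\sigma\le\pi$ whose row and column sums are $\rho$.
We call these tables \textit{flows}.
A flow is \textit{clean} if $\sigma(v,\ast)=0$ for all halting $v$, which is automatic when $\lambda=0$.

\begin{lemma}\label{lem:flow}
A clean flow exists if and only if $t\in S$. If $\lambda=1$, a flow exists for every $t$.
\end{lemma}

\begin{proof}
In a flow, row $\ast$ equals that of $\pi$, and column $\circ$ is zero.
At each configuration, the off-diagonal inflow equals the off-diagonal outflow.
Consider a halting run on input $i$, of weight $w$.
Its first configuration receives $w$.
Mass can leave the run only through column $\ast$, and in a clean flow only at marked configurations.
These exits have total capacity $w\,a^i\cdot\theta$.
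So $a^i\cdot\theta\ge1$ for all $i$, and $t\in S$ by \eqref{eq:ineq}.

Conversely, send mass $w$ from $\ast$ along each run, releasing as much as possible to column $\ast$ at each step.
Everything is released if the run gets stuck or $\lambda=1$.
If the run halts and $t\in S$, everything is released before the halting configuration.
The runs are disjoint, so the inflow of each $v$ is at most $w(v)$.
Setting $\sigma(v,v)$ to $w(v)$ minus this inflow completes the flow.
\end{proof}

\begin{lemma}\label{lem:pairs}
There is a list $\W$, of the same form for all $t$, such that the variables $\wh W$ of Lemma~\ref{lem:moments} determine a triple $(\wh Y_1,\wh Y_2,\wh Y_3)$ with the prescribed pair laws.
The formal matrix $\Delta_\lambda(t)$ of the resulting features is a polynomial in $t$ with computable rational coefficients.
\end{lemma}

\begin{proof}
Encode counter vectors by $x(c_1,\dots,c_n)=2^{-c_1}\big(1+x(c_2,\dots,c_n)\big)/2$, with $x=0$ for the empty vector.
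This map is strictly decreasing in lexicographic order.
Say that $c$ has a \textit{box law} if its coordinates are independent and each is a constant or a constant plus a geometric variable.
Then $x(c)$ has a standard law.
Let $\xi_1,\xi_2$ encode the counters of $Y_1,Y_2$, with the value $0$ at $\ast$ and $\circ$.

Let $A$ range over the finitely many events that specify the state of $Y_1$ and which of its counters vanish.
Let $B$ range over the events that specify the state of $Y_2$.
In both cases $\ast$ and $\circ$ form classes of their own.
Declare these events and $Y_3$, and certify the products $\xi_1\one_A$ and $\xi_2\one_B$.
Given $A\cap B$, each of $Y_1,Y_2$ is a fixed symbol or has counters with a box law.
If both are configurations, their counters differ by a fixed vector.
Translations preserve lexicographic order, so $\xi_1$ and $\xi_2$ are comonotone given $A\cap B$.

The laws $\law(\xi_1\one_A\mid B)$ and $\law(\xi_2\one_B\mid A)$ are standard, and we certify them by Lemma~\ref{lem:cert}.
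Since $\Pr(A\cap B)$ is preserved, $\wh\xi_1$ and $\wh\xi_2$ each have the correct law given $\wh A\cap\wh B$.
In particular $\wh\xi_1\one_{\wh A}$ has the correct variance, so $\E[\xi_1\one_A\,\xi_2\one_B]$ is preserved.
Among couplings of two bounded laws, the comonotone one is the unique maximizer of the expected product, by Hoeffding's covariance identity and the Fr\'echet bound.
So $(\wh\xi_1,\wh\xi_2)$ has the correct law given $\wh A\cap\wh B$, and decoding yields $(\wh Y_1,\wh Y_2)$ with law $\pi/\kappa$.
Certifying the standard laws $\law(\xi_1\one_A\mid Y_3=1)$ and $\law(\xi_2\one_B\mid Y_3=1)$ fixes the other two pair laws.

In this construction, $t$ enters only through $\pi$ and through mixture weights such as $\Pr(A\cap B)/\Pr(B)$.
These are polynomials in $t$, because the marginals are constant.
Any two features thus have a joint law that is a finite mixture, with rational polynomial weights, of laws of the following kind:
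both features are rational combinations of terms $2^{-\ell(g)}$, where $g$ is a vector of independent geometric variables with ratios $1/2$ or $1/4$, and $\ell$ is a linear form with nonnegative integer coefficients.
Expanding an entry of $\Delta_\lambda(t)$ over four independent copies, it remains to show that $\E|f(g)f'(g)|$ is a computable rational for such combinations $f,f'$.

The sign of a sum $\sum_i\alpha_i2^{-n_i}$, with fixed nonzero integers $\alpha_i$, is definable from the $n_i$ in Presburger arithmetic.
Indeed, if one exponent is below all others by more than $\log_2\sum_i|\alpha_i|$, its term determines the sign.
Otherwise two exponents differ by one of finitely many amounts, and in each case we merge their terms and use induction.
Every Presburger subset of $\mathbb N^n$ is, effectively, a finite disjoint union of sets $u_0+\mathbb Nu_1+\dots+\mathbb Nu_r$ with $u_i\in\mathbb N^n$ and $u_1,\dots,u_r$ linearly independent \citep{ginsburg1966,ito1969}.
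Splitting according to the signs of $f$ and $f'$ therefore expresses the expectation as a finite combination of products of convergent geometric series with rational ratios.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:univ}
For $S\subseteq[0,1]^p$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is effectively closed;
\item[(b)] for some $m$ and some rational affine space $L$ of symmetric matrices, $L\cap\Kb_m$ is bounded and its image under $\Delta\mapsto(\Delta_{11},\dots,\Delta_{pp})$ is $S$.
\end{enumerate}
Given (a), one can compute $m$, $L$ and a polynomial map $\Phi$ with rational coefficients and $\Phi(t)_{jj}=t_j$ for $j\le p$, such that
\[L\cap\Kb_m=L\cap\K_m=\Phi(S)\qquad\text{and}\qquad\Phi([0,1]^p)\subseteq L .\]
\end{theorem}

\begin{proof}
Assume (a) and take $\lambda=0$.
If $t\in S$, the base variables have a joint law by Lemma~\ref{lem:flow}, so $\Delta_0(t)$ is a distance covariance matrix.
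If $t$ is in the cube and $\Delta_0(t)$ is a limit of such matrices, then Theorem~\ref{thm:limits} gives a realization, Lemma~\ref{lem:pairs} gives a flow, and Lemma~\ref{lem:flow} gives $t\in S$.

It remains to make the dependence on $t$ affine.
Write $\Delta_0(t)=\sum_{|\alpha|\le n}t^\alpha C_\alpha$ in multi-index notation, with $n\ge1$.
Introduce real variables $z_\alpha$ for $0<|\alpha|\le2n$, put $z_0=1$, and write $t_j$ for the variable indexed by the $j$th unit vector.
Let $L$ consist of the block diagonal matrices with blocks
\[t_1,\dots,t_p,\qquad 1-t_1,\dots,1-t_p,\qquad \sum_{|\alpha|\le n}z_\alpha C_\alpha,\qquad D(z_\alpha+z_\beta,\ z_{2\alpha}+2z_{\alpha+\beta}+z_{2\beta}),\]
where $|\alpha|,|\beta|\le n$ and $D$ is from Proposition~\ref{prop:parabola}.
Let $\Phi(t)$ be the member with $z_\alpha=t^\alpha$.
If $t\in S$, every block of $\Phi(t)$ is attained, and attaining them independently shows that $\Phi(t)\in\K_m$.
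Conversely, every block of a matrix in $L\cap\Kb_m$ lies in the kernel space of its size.
The scalar blocks give $t\in[0,1]^p$.
The blocks $D$ with $\alpha=\beta$ give $z_{2\alpha}=z_\alpha^2$, and the others then give $z_{\alpha+\beta}=z_\alpha z_\beta$.
So the matrix is $\Phi(t)$, and its block $\Delta_0(t)$ gives $t\in S$.

Assume (b), and fix a rational box containing $L\cap\Kb_m$.
For a closed rational ball $B$, add the distances from $\Delta$ to $\Kb_m$, from $\Delta$ to $L$, and from $(\Delta_{11},\dots,\Delta_{pp})$ to $B$.
This function is Lipschitz and, by Theorem~\ref{thm:limits}, computable.
Its minimum over the box is therefore computable, and it is positive exactly when $B$ misses $S$.
So these balls can be enumerated. As $S$ is compact, their interiors cover its complement.
\end{proof}

The same complexity is present in the boundary between causal hypotheses, even among matrices that are all attainable.

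\begin{theorem}\label{thm:causal}
For every effectively closed $S\subseteq[0,1]^p$, one can compute $m$, a DAG $G$ on $m$ vertices without latent variables, and a polynomial map $\Psi\colon[0,1]^p\to\K_m$ with rational coefficients, such that
\[t\in S\iff\Psi(t)\in\K(G)\iff\Psi(t)\in\Kb(G).\]
\end{theorem}

\begin{proof}
Take $\lambda=1$, and let $H_1=\{Y_1\text{ is halting}\}$, $H_2=\{Y_2=\ast\}$ and $H_3=\{Y_3=1\}$.
A flow is clean exactly when $H_1\cap H_2\cap H_3$ is null.
Take fresh fair bits $J_1,J_2$ and put $J_3=J_1\oplus J_2$.
Let $P_i$ equal $J_i$ on $H_i$ and a fresh fair bit elsewhere, so that $P_i$ is a fair bit local to $Y_i$.
Add these indicators and their complements to the list of Lemma~\ref{lem:pairs}, and certify their defining relations.
To the features of Lemma~\ref{lem:moments}, add the $P_i$ themselves with their frames.
Let $\Psi(t)$ be the formal matrix.
It is polynomial as before, and it lies in $\K_m$ because a flow always exists.

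Number the features so that $X_i=P_i$ and $X_{3+i}=(\one_{H_i})^{00}$ for $i=1,2,3$.
Let $G$ have all edges $j\to l$ with $j<l$, except those with $j\le3$ and $l\le6$.
It generates exactly the laws under which $X_1$, $X_2$, $X_3$ and $(X_4,X_5,X_6)$ are mutually independent.

If $t\in S$, use a clean flow.
At most two of the $H_i$ occur at once, so $(P_1,P_2,P_3)$ is uniform given the base variables and $I_0$.
Hence $\Psi(t)\in\K(G)$.

Suppose $\Psi(t)\in\Kb(G)$.
Mutual independence survives limits in law, so Theorem~\ref{thm:limits} gives a realization in which the four groups above are independent.
By Lemma~\ref{lem:frame}, $\wt X_i$ is two-valued for $i\le3$ and the tail vectors vanish there.
Thus $k_{\wt X_i}=\Psi(t)_{ii}^{1/2}\,u_i\otimes u_i$, where $u_i$ is $\wt X_i$ standardized.
As in the proof of Lemma~\ref{lem:moments}(c), the inner product of $k_{X_i}$ with $h\otimes h$, for $h=I_0(2P_i-1)$, is preserved.
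This gives $|\E[u_i(2\wh P_i-1)\mid M_0]|=1$.
Also $\E[u_i^2\mid M_0]=1$, because $\wt X_i$ and $\wt I_0$ are independent.
Equality in Cauchy--Schwarz forces $u_i=\pm(2\wh P_i-1)$ on $M_0$.

On the event $\wh H_1\cap\wh H_2\cap\wh H_3\subseteq M_0$ we have $\wh P_3=\wh P_1\oplus\wh P_2$.
So at most four of the eight values of $(\wt X_1,\wt X_2,\wt X_3)$ occur there.
This event is determined by $(\wt X_4,\wt X_5,\wt X_6)$, and by independence it must be null.
The flow given by $(\wh Y_1,\wh Y_2,\wh Y_3)$ is therefore clean, and $t\in S$.
\end{proof}

In summary, a limit of distance covariance matrices differs from a population matrix only by a completely positive term.
Frames remove that term where it matters, after which finitely many entries determine three infinite pair laws.
Whether those laws fit together is an infinite linear program, and the parabola of Proposition~\ref{prop:parabola} turns such programs into arbitrary effectively closed sections.

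\section{Applications}\label{sec:app}

\subsection{Checking a Matrix}

For few features there is a simple test.
Every positive semidefinite matrix with nonnegative entries and order at most four is completely positive \citep{maxfield1962}.
By Theorem~\ref{thm:limits}, these two conditions therefore characterize $\Kb_m$ for $m\le4$.
No test of this kind works in general.

\begin{cor}\label{cor:matrix}
There is an $m_0$ such that, for each fixed $m\ge m_0$, the sets $\K_m$ and $\Kb_m$ are neither convex nor semialgebraic, and membership of a rational matrix in either set is undecidable.
Membership in $\Kb_m$ is complete for the co-recursively enumerable sets.
\end{cor}

\begin{proof}
Let $S$ be $[0,1]$ with the open interval of radius $2^{-n-2}$ about $2^{-n}$ removed whenever the $n$th Turing machine halts.
This set is effectively closed and has infinitely many components.
So it is not a projection of an affine section of a convex or semialgebraic set.
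By Theorem~\ref{thm:univ}, the rational matrix $\Phi(2^{-n})$ lies in $\K_m$, or in $\Kb_m$, exactly when the $n$th machine runs forever.
Adding independent features handles larger $m$.
Non-membership in $\Kb_m$ is semidecidable by Theorem~\ref{thm:limits}.
\end{proof}

The failure of convexity bears on methods that average in kernel space.
The matrices $D(1,1)$ and $D(-1,1)$ belong to two populations, but their centroid $D(0,1)$ is bounded away from the matrix of every data set.
Theorem~\ref{thm:univ} also limits what can be inferred from partial information about a matrix.
Taking $S=[0,s]$ shows that the best upper bound on one entry, subject to rational linear equations, can be any $s\in[0,1]$ that is the limit of a computable nonincreasing sequence of rationals.
Such a number need not be computable.

\subsection{Checking a Causal Graph}

The sample matrix of integrable features converges to the population matrix \citep{szekely2007}.
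It therefore eventually stays away from $\K(G)$ exactly when the population matrix lies outside $\Kb(G)$.
In that case we say that the matrix \textit{refutes} $G$.

\begin{cor}
There is a fixed DAG $G$ without latent variables for which no algorithm decides whether a rational matrix refutes $G$, even under the promise that it is the distance covariance matrix of bounded real features.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:causal} to the set $S$ in the proof of Corollary~\ref{cor:matrix}.
The matrix $\Psi(2^{-n})$ is attained by bounded features, and it refutes $G$ exactly when the $n$th machine halts.
\end{proof}

By contrast, Theorem~\ref{thm:graphs} says in advance which distinctions can be sought.
Without latent variables, a matrix can never refute one of two unconditionally equivalent DAGs and spare the other.
In this sense the equivalence relation of \citet{markham2022} is the right one even if the magnitudes of all entries are used.
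With latent variables the magnitudes say more.
Consider three measurements that share one latent cause, and three in which each pair has its own latent cause.
The two graphs have the same pattern of pairwise dependence, but only the first allows $\sum_{j,l}\Delta_{jl}>2\sum_j\Delta_{jj}$.

\section{Discussion}\label{sec:disc}

We have determined which sets arise from bounded sections of the space of distance covariance matrices, and how the regions of causal graphs are ordered within that space.
The order is as simple as one could hope.
The space and its regions, however, have in general no finite description by polynomial constraints, nor any exact membership test.
An algebraic theory of nonlinear dependence along these lines must therefore restrict the distributions, limit the number of features, or settle for approximation.

Our constructions use a very large number of features, and the matrices that they produce are singular.
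They do not show that typical instances are hard, and the approximation algorithm of Theorem~\ref{thm:limits} is far from practical.
The proofs also rely on the order of the real line, so they say nothing about vector-valued features.
It would be interesting to find the smallest $m$ for which the kernel space fails to be convex, which is at least five, and to find efficient approximations to the regions of sparse graphs.

\end{document}
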